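# Linear Messages Are Optimal for Learning-to-Communicate in Two-Agent Quasi-Classical LQG Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**

In learning-to-communicate (LTC), agents optimize their messages together with their controls. We solve this problem for two-agent linear-quadratic-Gaussian (LQG) teams in which communication is charged by the information it conveys. The baseline information structure is quasi-classical: an agent who acts shares her information by the next timestep. Messages may be nonlinear, randomized, triggered by private information, and exchanged over any number of rounds.

We prove that every such strategy is matched by one in which each agent sends one noisy linear function of her data per timestep, fixed in advance, and controls linearly. An explicit convex program of polynomial size gives the optimal strategy. Its value is also the exact trade-off between control cost and bits when many plants are run in parallel. This extends the rate–cost theory of LQG control from one controller to two. The main tool is a new Gaussian extremal inequality for interactive protocols. For $n$ agents with one-step delayed sharing, linear strategies match any control cost within a factor $n/2$ in information.

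## I. Introduction

Empirical work on learning-to-communicate [1, 2] trains agents to produce messages jointly with their actions. Liu, You and Zhang [3] gave the problem a foundation through information structures (ISs), and showed that a quasi-classical (QC) baseline is central to its tractability. You and Zhang [4] developed the LQG case; the talk [5] presents both works. In the LQG model of [4], a message is a selection of entries from the sender's history. For each selection fixed in advance, linear control is optimal.

This leaves open the question that motivates the empirical work: *if agents may say anything, what should they say?* For a fixed QC IS, linear control is optimal by the theorems of Radner [6] and Ho and Chu [7]. These theorems do not apply when messages are designed, because a message influences an agent who does not know the sender's information. The same feature makes linear strategies fail in Witsenhausen's counterexample [8].

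For a single controller, linear Gaussian messages are known to minimize directed information [10, 12]. The proofs use the fact that the control cost is determined by the controller's error covariance. With two controllers this is false. The cost also depends on how their errors are correlated, and an interactive protocol can shape that correlation. We show that it gains nothing by doing so.

**Contributions.**

(i) We prove that non-interactive linear messages and linear controls are optimal among all strategies in two-agent QC LQG teams (Theorem III.1). No condition is placed on the dimensions, the stability of the plant, or the strength of the coupling.

(ii) We prove the underlying extremal inequality (Theorem IV.3).

(iii) We turn the joint design of messages and controls into a convex program (Proposition IV.5). Under one-step delayed sharing, we obtain the optimal signal-to-noise ratios and the exact price at which silence becomes optimal (Corollary IV.6).

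(iv) We show that the program lower-bounds every binary protocol, and that the bound is attained in the limit of many plants (Theorem III.2).

(v) We give a factor-$n/2$ guarantee for $n$ agents (Theorem V.1).

### I-A Related Work

**Communication-control joint optimization.** We use the structural conditions of [4, 5], but a different message model. There, exact entries are shared at a price per selection. Here, all messages are allowed and are priced by their information. Neither model contains the other.

**Rate–cost trade-offs.** Control with a single decision-maker behind a limited link is studied in [9, 10, 11]. The closest result is that of Sabag, Tian, Kostina and Hassibi [12], who treat one encoder and one controller with side information. Their finite-horizon setting corresponds to one of our agents never acting. We know of no earlier exact characterization for two coupled controllers who communicate in both directions.

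**Interactive source coding.** Two-way lossy coding goes back to Kaspi [13], and interaction can strictly help for non-Gaussian sources [14]. Steinberg [15] and Lapidoth, Malär and Wigger [16] solve one-way scalar Gaussian problems in which the two terminals' outputs must agree exactly or approximately. Rezagah and Erkip [17] consider the interactive version. They find that simultaneous messages suffice for common reconstruction of linear functions of a Gaussian pair. Our one-step result covers vector sources and every positive definite quadratic coupling of the two outputs. The two-encoder problem of [18] is different, since its decoder is a third party.

**Proof techniques.** Rotating two independent copies to prove Gaussian optimality is due to Lieb [19] and Geng and Nair [20]. Revealing one party's input in the unused copy comes from direct-sum arguments in information complexity [21]. The use of a concave potential along an information-conserving recursion is modeled on Arıkan's polarization [22].

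## II. Preliminaries

**Notation.** Logarithms are natural. With two agents, $j$ denotes the agent other than $i$. For a subspace $U$, $\Pi_U$ is the orthogonal projection, and $U\ominus U'$ is the orthogonal complement of $U'$ in $U$. We write $D[U]$ for $\Pi_UD\Pi_U$ viewed as an operator on $U$. Operators on a subspace are extended by zero, and $\dagger$ denotes the pseudo-inverse. We set
$$|v|_\Theta^2=v^\top\Theta v,\qquad \|K\|_\Theta^2=\operatorname{tr}(K^\top\Theta K),\qquad r(G)=-\tfrac12\log\det G .$$
The determinant is taken on the subspace where $G$ is defined.

### II-A Problem Formulation

**Decision-making components.** For $h\in[H]$ and $i\in\{1,2\}$,
$$s_{h+1}=A_hs_h+B_{1,h}a_{1,h}+B_{2,h}a_{2,h}+w_{0,h},\qquad o_{i,h}=E_{i,h}s_h+w_{i,h}.$$
The initial state and the noises are independent centered Gaussian vectors, possibly singular. An action may have dimension zero. Otherwise, the agent is *active* at that timestep. A timestep is *joint* if both agents are active. Write $a_h=(a_{1,h},a_{2,h})$ and $B_h=[B_{1,h}\ B_{2,h}]$. The control cost is
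$$J=\mathbb E\Big[\sum_{h=1}^{H+1}s_h^\top Q_h^1s_h+\sum_{h=1}^Ha_h^\top Q_h^2a_h\Big],\qquad Q_h^1\succeq0,\quad Q_h^2\succ0 .$$

**Communication components.** Baseline sharing gives agent $i$ a fixed set $\mathcal J_{i,h}$ of scalar observations made up to time $h$. This set increases with $h$ and contains the entries of $o_{i,h}$. The agents then produce a transcript $m_h$, seen by both. Their information before and after this exchange is
$$\tau_{i,h^-}=(o_{\mathcal J_{i,h}},a_{1:h-1},m_{1:h-1}),\qquad \tau_{i,h^+}=(\tau_{i,h^-},m_h).$$
The action $a_{i,h}$ is any measurable function of $\tau_{i,h^+}$.

**Definition II.1** (Communication strategy). A communication strategy at timestep $h$ consists of a $\sigma$-finite measure $\rho_h$ on a standard Borel space and measurable functions $f_{1,h},f_{2,h}\ge0$. The transcript is drawn, using fresh randomness, from the probability law
$$f_{1,h}(\tau_{1,h^-},m)\,f_{2,h}(\tau_{2,h^-},m)\,\rho_h(dm).$$

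An interactive protocol has this form: multiply together the conditional probabilities, or densities, of each agent's messages. This covers nonlinear encoders with Gaussian noise, quantizers, private event triggers, and binary protocols of unbounded length that terminate almost surely. Shared randomness is part of the transcript.

**Objective.** The information received by agent $i$ is
$$R_i=\sum_{h=1}^H I(\tau_{j,h^-};m_h\mid\tau_{i,h^-}).$$
This is the two-way version of the conditional directed information in [12]. Given prices $\lambda_1,\lambda_2>0$, define
$$\mathrm{OPT}(\lambda)=\inf\,(J+\lambda_1R_1+\lambda_2R_2),$$
where the infimum is over all communication and control strategies.

**Definition II.2** (Linear strategy). In a linear strategy, the agents simultaneously send one message each per timestep. Agent $i$'s message is a fixed linear function of $(o_{\mathcal J_{i,h}},a_{1:h-1})$ plus independent standard Gaussian noise. Her action is linear in $\tau_{i,h^+}$.

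### II-B Information Structure

**Assumption II.3** (QC baseline). If agent $i$ is active at $h<H$, then $\mathcal J_{i,h}\subseteq\mathcal J_{j,h+1}$.

This is what the conditions of [4] give for two agents. There, an action with $B_{i,h}\ne0$ affects the other agent's next observation, so quasi-classicality forces the inclusion. We treat actions with $B_{i,h}=0$ as absent, which loses nothing when $Q_h^2$ does not couple them to the other action.

The assumption covers one-step delayed sharing, turn-based control, and sensors that keep their data private indefinitely. Under it, past actions can be reconstructed from observations and transcripts, so including them in $\tau_{i,h^-}$ is only a convenience.

## III. Main Results

**Theorem III.1** (Linear strategies are optimal). Suppose Assumption II.3 holds, and let $\lambda_1,\lambda_2>0$.

(a) For every strategy with finite $(J,R_1,R_2)$, there is a linear strategy with
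$$J'\le J,\qquad \lambda_1R_1'+\lambda_2R_2'\le\lambda_1R_1+\lambda_2R_2 .$$

(b) A linear strategy attains $\mathrm{OPT}(\lambda)$. It is obtained by linear algebra from a minimizer of an explicit convex program, whose size is polynomial in $H$ and the dimensions.

Thus nonlinear encoding, interaction, private triggering and closed-loop scheduling give no improvement, even in combination.

The same value governs communication in bits. In a *binary protocol*, the agents have shared randomness and send one bit at a time. Their common information determines who speaks next and when the exchange ends. Let the two agents control $N$ independent copies of the plant, coding across copies without delay. Let $b_i$ be the expected number of bits sent to agent $i$, and set
$$\mathrm{OPT}_N^{\rm bits}(\lambda)=\frac1N\inf\big(J+(\lambda_1b_1+\lambda_2b_2)\log2\big),$$
where $J$ is the total control cost of the copies.

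**Theorem III.2** (Rate–cost trade-off). Under Assumption II.3,
$$\mathrm{OPT}_N^{\rm bits}(\lambda)\ge\mathrm{OPT}(\lambda)\ \text{ for every }N\ge1,\qquad \lim_{N\to\infty}\mathrm{OPT}_N^{\rm bits}(\lambda)=\mathrm{OPT}(\lambda).$$

Theorem III.1 is proved in §IV, with the supporting proofs in §§A–C. Theorem III.2 is proved in §D.

## IV. Solving QC LTC Problems with Arbitrary Messages

### IV-A Reformulation

Write all primitive random variables as linear functions of $\omega\sim\mathcal N(0,I_d)$. Let $\bar s_h,\bar o_{i,h}$ be the states and observations under zero control. Let $W_{i,h}\subseteq\mathbb R^d$ be the span of the coefficient vectors of $\bar o_{\mathcal J_{i,h}}$, and put $W_{i,H+1}=\mathbb R^d$. Define
$$W_h=W_{1,h}+W_{2,h},\quad V_{i,h}=W_h\ominus W_{i,h},\quad U_{i,h}=W_{i,h+1}\ominus W_{i,h},\quad x_{i,h}=\Pi_{W_{i,h}}\omega .$$
The space $V_{i,h}$ describes what agent $i$ can learn from her partner. The space $U_{i,h}$ describes what the baseline will reveal to her next.

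**Lemma IV.1** (Static reduction). The problem is equivalent to one in which agent $i$ observes $x_{i,h}$, the agents communicate as in Definition II.1, and agent $i$ chooses $u_{i,h}$ as a function of $(x_{i,h},m_{1:h})$. Linear strategies of this problem give linear strategies of the original one. There are a constant $J_c$, matrices $\Theta_h\succ0$, and matrices $L_h$ with rows in $W_h$, all independent of the strategy, such that finite costs satisfy
$$J=J_c+\sum_h\mathbb E|u_h-L_h\omega|^2_{\Theta_h},\qquad R_i=\sum_hI(\Pi_{U_{i,h}}\omega;m_{1:h}\mid x_{i,h}).\tag{IV.1}$$
Moreover, $I(\omega;m_{1:h}\mid x_{i,h})\le R_i$ for every $h$.

### IV-B An Extremal Inequality

We now isolate one timestep. Fix subspaces $W_1,W_2$. Put $W=W_1+W_2$, $V_i=W\ominus W_i$, $x_i=\Pi_{W_i}\omega$ and $z_i=\Pi_{V_i}\omega$. Fix $\Theta\succ0$, and let the matrices $C_1,C_2$ select two subvectors of the joint action. The subvectors may overlap.

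**Definition IV.2** (Configuration). A configuration is a pair $(M,u)$ with the following properties.

1. The law of $(\omega,M)$ is $\gamma(d\omega)f_1(x_1,m)f_2(x_2,m)\rho(dm)$, where $\gamma$ is standard Gaussian and $\rho$ is $\sigma$-finite on a standard Borel space.
2. The vector $u$ is a square-integrable function of $(\Pi_W\omega,M)$, and $C_iu$ is measurable with respect to $\mathcal F_i=\sigma(x_i,M)$.
3. Both quantities $\iota_i=I(\omega;M\mid x_i)$ are finite.

Its *gain* is $K=\mathbb E[u\omega^\top]$, and its *error covariances* are $G_i=\mathbb E\operatorname{Cov}(z_i\mid\mathcal F_i)$.

Let $S_i=(C_i\Theta^{-1}C_i^\top)^{-1}$. This is a Schur complement of $\Theta$, and
$$|v|_\Theta^2\ge|C_iv|^2_{S_i}\quad\text{for all }v.\tag{IV.2}$$
Put $\widetilde K_i=S_i^{1/2}C_iK\Pi_{V_i}$. For $0\prec G\preceq I$ on $V_i$, define
$$\phi_i(K,G)=\operatorname{tr}\big(\widetilde K_i\,G(I-G)^\dagger\widetilde K_i^\top\big)$$
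if the rows of $\widetilde K_i$ lie in the range of $I-G$, and $\phi_i=+\infty$ otherwise. Equivalently,
$$\phi_i(K,G)=\sup_Y\big\{2\operatorname{tr}(Y\widetilde K_i^\top)-\operatorname{tr}(Y(I-G)Y^\top)\big\}-\|\widetilde K_i\|_F^2,$$
where the rows of $Y$ lie in $V_i$. Hence $\phi_i$ is lower semicontinuous, and is convex in $G$. It will be the cost of the noise in a linear message to agent $i$. If her action has dimension zero, then $\phi_i=0$.

**Theorem IV.3** (Extremal inequality). For every configuration and all $\lambda_1,\lambda_2>0$, there are operators $0\prec G_i^\star\preceq G_i$ on $V_i$ such that
$$\phi_1(K,G_1^\star)+\phi_2(K,G_2^\star)\le\mathbb E|u-K\omega|_\Theta^2,\qquad \sum_i\lambda_i\,r(G_i^\star)\le\sum_i\lambda_i\iota_i .$$

Second moments alone bound each $\phi_i$ separately. The theorem says that a protocol must pay for both.

*Proof idea.* We rotate two copies of a configuration and keep one rotated source. Revealing either agent's view of the other source restores the product form. This gives four new configurations. None has higher control cost, and their average information equals the original information. Near a minimizer of a concave potential, agent 1's posterior must therefore be nearly Gaussian. The product form then makes the nonlinear part of her estimation error nearly known to agent 2. It is thus nearly uncorrelated with agent 2's error, and the two costs add. The full proof is in §B.

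### IV-C A Convex Program

Apply this notation at each timestep, with $\Theta=\Theta_h$ and with $C_i$ selecting agent $i$'s action. The variables of the program are matrices $K_h$ with rows in $W_h$, and operators $G_{i,h}$ on $V_{i,h}$. Put $D_{i,h}=G_{i,h}+I-\Pi_{W_h}$ and $D_{i,0}=I$. The constraints are
$$0\prec G_{i,h}\preceq I,\qquad D_{i,h}\preceq D_{i,h-1}.\tag{IV.3}$$
Define
$$\widehat J=J_c+\sum_h\Big(\|K_h-L_h\|^2_{\Theta_h}+\sum_i\phi_{i,h}(K_h,G_{i,h})\Big),\qquad \widehat R_i=\sum_hr\big(D_{i,h}[U_{i,h}]\big).$$

**Proposition IV.4** (Converse and realization).

(a) For every strategy with finite costs, some point satisfying (IV.3) has $\widehat J\le J$ and $\sum_i\lambda_i\widehat R_i\le\sum_i\lambda_iR_i$.

(b) Every point satisfying (IV.3) with $\widehat J<\infty$ is realized by a linear strategy with $J=\widehat J$ and $R_i=\widehat R_i$.

**Proposition IV.5** (Convexity). The minimum of $\widehat J+\sum_i\lambda_i\widehat R_i$ subject to (IV.3) is attained. The problem is convex after the substitution
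$$Z_{i,h}=(I-G_{i,h})(I+G_{i,h})^{-1}$$
at every joint timestep.

*Proof of Theorem III.1.* Part (a) combines the two parts of Proposition IV.4. That proposition also shows that $\mathrm{OPT}(\lambda)$ is the value of the program. Proposition IV.5 and the realization of a minimizer give part (b). ∎

### IV-D One-Step Delayed Sharing

When every timestep is joint, the program separates over time. We drop the index $h$.

**Corollary IV.6** (What to send, and when). Suppose both agents are always active. The optimal gain at each timestep minimizes the convex function
$$\|K-L\|_\Theta^2+\sum_{i=1}^2\sum_\ell\int_0^{\sigma_\ell(\widetilde K_i)}\Big(\sqrt{t^2+2\lambda_i}-t\Big)dt,\tag{IV.4}$$
where $\sigma_\ell$ are the singular values.

(a) An optimal message to agent $i$ has one coordinate for each nonzero singular value $\sigma$ of $\widetilde K_i$. Given her information, that coordinate has signal-to-noise ratio $\sigma(\sigma+\sqrt{\sigma^2+2\lambda_i})/\lambda_i$. In particular, the message has dimension at most that of her action.

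(b) Let $K^0$ minimize $\|K-L\|^2_\Theta$ subject to $\widetilde K_1=\widetilde K_2=0$. Silence is optimal at this timestep if and only if
$$\lambda_i\ge2\,\big\|S_i^{-1/2}C_i\Theta(K^0-L)\Pi_{V_i}\big\|_{\rm op}^2\quad\text{for }i=1,2 .$$

## V. Extension to $n$ Agents

Consider $n\ge2$ active agents with one-step delayed sharing: each knows her current observation and all earlier observations. Assume that the observation noise covariances are positive definite. Messages are broadcast, so Definition II.1 has one factor per agent. Let $\tau_{-j,h^-}$ be the pooled information of all agents except $j$. The information that $j$ reveals is
$$R^j=\sum_hI(\tau_{j,h^-};m_h\mid\tau_{-j,h^-}).$$
For $n=2$ this is the cost of §II-A.

**Theorem V.1.** For all positive prices and every strategy with finite costs, there is a linear strategy with
$$J'\le J,\qquad \sum_j\lambda_jR'^{\,j}\le\frac n2\sum_j\lambda_jR^j .$$
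For any attainable control budget, one convex program yields a linear strategy that meets the budget and has this information guarantee against every strategy meeting it.

The proof is in §E.

## VI. Concluding Remarks

For two agents under Assumption II.3, the linear optimality of Radner and Ho–Chu survives the introduction of arbitrary messages priced by information, and the joint design problem is convex.

The results concern planning with a known model. For a single plant, Theorem III.2 is only a lower bound on binary protocols. For $n\ge3$, we claim neither that the factor $n/2$ is necessary nor that $R^j$ is an achievable bit rate. With three terminals, lattice codes can outperform Gaussian test channels [23]. QC structures outside Assumption II.3 also remain open.

## Appendix A. Proof of Lemma IV.1

**Information.** The difference $o_{i,h}-\bar o_{i,h}$ is a fixed linear function of earlier actions. Hence $\tau_{i,h^-}$ is linearly equivalent to $(x_{i,h},a_{1:h-1},m_{1:h-1})$. If agent $k$ is active at $t<h$, then $W_{k,t}\subseteq W_{i,h}$ for both $i$. By induction on $h$, the actions $a_{1:h-1}$ are therefore functions of $(x_{i,h},m_{1:h-1})$. Conversely, agent $i$ can compute $x_{i,h}$ linearly from her baseline information. This is the reduction of [7], with the transcript adjoined.

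**Control cost.** Set $P_{H+1}=Q^1_{H+1}$ and
$$\Theta_h=Q_h^2+B_h^\top P_{h+1}B_h,\qquad F_h=-\Theta_h^{-1}B_h^\top P_{h+1}A_h,$$
$$P_h=Q_h^1+A_h^\top P_{h+1}A_h-F_h^\top\Theta_hF_h .$$
Finite $J$ is equivalent to square-integrability of the actions. Since $w_{0,h}$ is independent of $(s_h,a_h)$, completing squares gives
$$J=\text{const}+\sum_h\mathbb E|a_h-F_hs_h|^2_{\Theta_h}.$$
Let $u_h=a_h-F_h(s_h-\bar s_h)$. The subtracted term is linear in past actions and known to both agents. Thus this is an invertible change of decisions, and $a_h-F_hs_h=u_h-F_h\bar s_h$.

The conditional law of $m_{1:h}$ given $\omega$ has a density of the form $f_1(x_{1,h},m)f_2(x_{2,h},m)$. In particular, $(I-\Pi_{W_h})\omega$ is independent of $(\Pi_{W_h}\omega,m_{1:h})$. Taking $L_h\omega=\mathbb E[F_h\bar s_h\mid\Pi_{W_h}\omega]$ gives the first identity in (IV.1).

**Information cost.** Fix $i$. The $h$-th term of $R_i$ equals $\alpha_h=I(\omega;m_h\mid x_{i,h},m_{1:h-1})$. Put
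$$\Phi_h=I(\omega;m_{1:h}\mid x_{i,h}),\qquad \beta_h=I(\Pi_{U_{i,h}}\omega;m_{1:h}\mid x_{i,h}),\qquad \Phi_0=\beta_0=0 .$$
With $c_h=I(\omega;m_{1:h-1}\mid x_{i,h})$, the chain rule gives
$$\Phi_h=c_h+\alpha_h,\qquad \Phi_{h-1}=\beta_{h-1}+c_h .$$
Hence $\Phi_h\le\sum_{t\le h}\alpha_t\le R_i$, and all terms are finite. Summing $\Phi_h-\Phi_{h-1}=\alpha_h-\beta_{h-1}$ and using $\Phi_H=\beta_H$ gives $\sum_h\alpha_h=\sum_h\beta_h$. ∎

## Appendix B. Proof of Theorem IV.3

The component of $\omega$ outside $W$ is independent of everything else, so we may assume $W=\mathbb R^d$. Centering $u$ preserves $K$ and does not increase $\mathbb E|u-K\omega|^2_\Theta$, so we also assume $\mathbb Eu=0$.

We use the maximum-entropy bound: for a standard Gaussian vector $z$ and any random element $T$,
$$I(z;T)\ge r\big(\mathbb E\operatorname{Cov}(z\mid T)\big),\tag{B.1}$$
with equality in the jointly Gaussian case. Since $z_i$ is independent of $x_i$, we have $\iota_i=I(z_i;x_i,M)$. Thus $r(G_i)\le\iota_i$ and $G_i\succ0$.

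### B-1 Second Moments

For a configuration, define
$$\nu=u-K\omega,\qquad e_i=z_i-\mathbb E[z_i\mid\mathcal F_i],\qquad \zeta_i=e_i-G_iz_i .$$
The error $e_i$ is orthogonal to $x_i$ and to $C_iu$, and $\mathbb E[e_iz_i^\top]=G_i$. Therefore
$$\mathbb E[\zeta_i\omega^\top]=0,\qquad \mathbb E[\zeta_i\zeta_i^\top]=G_i-G_i^2,\qquad C_i\,\mathbb E[\nu\zeta_i^\top]=-C_iKG_i .\tag{B.2}$$

**Lemma B.1.** Suppose $0\prec G_i\preceq I$, $C_iY_i=-C_iKG_i$, and
$$\begin{pmatrix}\Sigma&Y_1&Y_2\\Y_1^\top&G_1-G_1^2&0\\Y_2^\top&0&G_2-G_2^2\end{pmatrix}\succeq0 .$$
Then $\operatorname{tr}(\Theta\Sigma)\ge\sum_i\phi_i(K,G_i)$. The same holds with only one index $i$ present.

*Proof.* Positive semidefiniteness puts the rows of $Y_i$ in the range of $G_i-G_i^2$, which is the range of $I-G_i$. This range is invariant under $G_i^{-1}$, so it also contains the rows of $\widetilde K_i$. The Schur complement gives
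$$\Sigma\succeq\sum_iY_i(G_i-G_i^2)^\dagger Y_i^\top .$$
Take the trace against $\Theta$ and apply (IV.2) to the $i$-th term. The identity $G_i(G_i-G_i^2)^\dagger G_i=G_i(I-G_i)^\dagger$ completes the proof. ∎

In particular, every configuration satisfies
$$\mathbb E|\nu|_\Theta^2\ge\phi_i(K,G_i)\quad\text{for each }i.\tag{B.3}$$
To obtain the sum, we will construct configurations along which $\mathbb E[\zeta_1\zeta_2^\top]\to0$.

### B-2 Doubling

Take independent copies $(\omega',M',u')$ and $(\omega'',M'',u'')$ of a centered configuration. The vectors $\omega^\pm=(\omega'\pm\omega'')/\sqrt2$ are independent and standard Gaussian. Define $x_i^\pm,z_i^\pm$ accordingly, and put
$$\bar M=(M',M''),\qquad T_i=(x_i^+,x_i^-,\bar M),\qquad \delta=I(z_1^+;z_1^-\mid T_1).$$
For a sign $\sigma$ and an agent $k$, define a *child* with source $\omega^\sigma$ by
$$M^{\sigma,k}=(\bar M,x_k^{-\sigma}),\qquad u^{\sigma,k}=\mathbb E\Big[\frac{u'+\sigma u''}{\sqrt2}\,\Big|\,\omega^\sigma,M^{\sigma,k}\Big].$$

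**Lemma B.2.** Each of the four children is a centered configuration with gain $K$, and
$$\mathbb E|u^{\sigma,k}|_\Theta^2\le\mathbb E|u|_\Theta^2,\qquad G_i^{\sigma,k}\preceq G_i .$$
Moreover,
$$\frac14\sum_{\sigma,k}\iota_i^{\sigma,k}=\iota_i,\qquad 0\le\iota_i^{\sigma,k}\le2\iota_i,\qquad \iota_1^{\sigma,2}-\iota_1^{\sigma,1}=\delta .\tag{B.4}$$

*Proof.* Let $l$ be the agent other than $k$. The law of $(\omega^+,\omega^-,\bar M)$ is
$$\gamma(d\omega^+)\gamma(d\omega^-)\,\bar f_1(T_1)\bar f_2(T_2)\,\rho^{\otimes2}(d\bar m),$$
where $\bar f_i(T_i)=f_i(x_i',M')f_i(x_i'',M'')$.

Integrate out $x_l^{-\sigma}$ against its Gaussian conditional law given $x_k^{-\sigma}$. Only $\bar f_l$ is affected, and it becomes a function of $(x_l^\sigma,M^{\sigma,k})$. The factor $\bar f_k$ is already a function of $(x_k^\sigma,M^{\sigma,k})$. So the child has the required product form. Its reference measure is the product of $\rho^{\otimes2}$ and the law of $x_k^{-\sigma}$.

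Given $(\omega^\sigma,M^{\sigma,k})$, the law of $x_l^{-\sigma}$ is that Gaussian conditional law reweighted by $\bar f_l$. It depends on $\omega^\sigma$ only through $x_l^\sigma$. Thus
$$x_l^{-\sigma}\text{ and }\omega^\sigma\text{ are independent given }(x_l^\sigma,M^{\sigma,k}).\tag{B.5}$$

Let $\tilde u=(u'+\sigma u'')/\sqrt2$. Each $C_i\tilde u$ is a function of $T_i$. Agent $k$ knows $T_k$ in the child, so she knows $C_ku^{\sigma,k}$. By (B.5), agent $l$ knows $C_lu^{\sigma,k}$. Since the copies are centered and independent,
$$\mathbb E[\tilde u(\omega^\sigma)^\top]=K,\qquad \mathbb E|\tilde u|_\Theta^2=\mathbb E|u|_\Theta^2 .$$
Taking the conditional expectation preserves the first quantity and does not increase the second.

By (B.5), giving $x_l^{-\sigma}$ to agent $l$ does not change her posterior on $\omega^\sigma$. She then knows all of $\omega^{-\sigma}$, so her information is $(T_l,z_l^{-\sigma})$. Both agents' posteriors are thus obtained by conditioning on at least $T_i$. Consequently,
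$$G_i^{\sigma,k}\preceq\mathbb E\operatorname{Cov}(z_i^\sigma\mid T_i)=G_i,$$
and
$$\iota_i^{\sigma,i}=I(z_i^\sigma;T_i),\qquad \iota_i^{\sigma,j}=I(z_i^\sigma;T_i,z_i^{-\sigma}).$$
The chain rule gives
$$\iota_i^{\sigma,i}+\iota_i^{-\sigma,j}=I(z_i^+,z_i^-;T_i)=2\iota_i,$$
as well as the last identity in (B.4). ∎

### B-3 A Minimizing Sequence

Mark the given configuration by a superscript $0$. Let $\mathcal K$ be the class of centered configurations with gain $K$ that satisfy
$$\mathbb E|u|_\Theta^2\le\mathbb E|u^0|_\Theta^2,\qquad G_i\preceq G_i^0 .$$
Because the gain is fixed, they also satisfy $\mathbb E|\nu|^2_\Theta\le\mathbb E|\nu^0|_\Theta^2$. By Lemma B.2, $\mathcal K$ is closed under taking children.

Fix $\eta>0$, and consider on $\mathcal K$ the potential
$$\Psi=\lambda_1\iota_1+\lambda_2\iota_2+\eta(1-e^{-\iota_1}).$$
Its infimum satisfies $0\le\Psi_*\le\sum_i\lambda_i\iota_i^0+\eta$.

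By (B.4), the four values $\iota_1^{\sigma,k}$ have mean $\iota_1$ and variance at least $\delta^2/4$. They lie in $[0,2\iota_1]$, where the second derivative of $1-e^{-t}$ is at most $-e^{-2\iota_1}$. Averaging $\Psi$ over the children gives
$$\Psi_*\le\Psi-\frac\eta8e^{-2\iota_1}\delta^2 .$$

Take a sequence in $\mathcal K$ with $\Psi\to\Psi_*$. Both informations are bounded along it, so $\delta\to0$. Pass to a subsequence along which $G_i\to\bar G_i$ and the covariance matrix of $(\nu,\zeta_1,\zeta_2)$ converges. By (B.1),
$$0\prec\bar G_i\preceq G_i^0,\qquad \sum_i\lambda_ir(\bar G_i)\le\sum_i\lambda_i\iota_i^0+\eta .\tag{B.6}$$

The source is standard Gaussian in every configuration. Hence $z_i$, $e_i$ and $\zeta_i$ have uniformly bounded fourth moments along the sequence.

### B-4 The Posterior Becomes Gaussian

Let $\pi$ be the conditional law of $e_1$ given $\mathcal F_1$. It is a random centered probability measure on $V_1$. We equip such measures with the 2-Wasserstein topology.

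**Lemma B.3.** Along the sequence, $\pi\to\mathcal N(0,\bar G_1)$ in probability.

*Proof.* Sets of measures with fourth moment at most a given constant are compact. Since $\mathbb E\int|t|^4\,\pi(dt)$ is bounded, the laws of $\pi$ are tight. Let $\pi_\infty$ be any subsequential limit in law.

For measures $p,q$, let
$$\mathfrak i(p,q)=I(t'+t'';\,t'-t''),\qquad t'\sim p,\ t''\sim q\ \text{independent}.$$
This function is nonnegative and lower semicontinuous, because relative entropy is jointly weakly lower semicontinuous.

Given $T_1$, the vectors $z_1',z_1''$ are independent, and their laws are translates of independent copies $\pi',\pi''$ of $\pi$. Thus $\delta=\mathbb E\,\mathfrak i(\pi',\pi'')$. The portmanteau theorem gives $\mathfrak i(\pi'_\infty,\pi''_\infty)=0$ almost surely, for independent copies of $\pi_\infty$.

We now use the Kac–Bernstein theorem [24]: if two independent real random variables have independent sum and difference, then both are Gaussian, possibly degenerate, with equal variances. Apply it to every linear functional on $V_1$. Almost surely, $\pi'_\infty$ and $\pi''_\infty$ are the same centered Gaussian measure. Since they are independent, that measure is deterministic.

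Finally, $\mathbb E\operatorname{Cov}(\pi)=G_1$, and the fourth-moment bound gives uniform integrability. The limiting covariance is therefore $\bar G_1$. This identifies every subsequential limit. ∎

### B-5 The Errors Decorrelate

**Lemma B.4.** Along the sequence, $\mathbb E[\zeta_1\zeta_2^\top]\to0$.

*Proof.* Draw $\omega^*$ so that $\omega,\omega^*$ are independent and identically distributed given $\mathcal F_2$. Let $z_1^*,e_1^*,\zeta_1^*,\pi^*$ be computed from $(\omega^*,M)$. Note that $x_2^*=x_2$.

Let $\mu$ be $\pi$ translated by $-e_1$. Equivalently, $\mu$ is agent 1's posterior on $V_1$, translated by minus the realized $z_1$. By the product form, its density at $t\in V_1$ is proportional to
$$\exp\big(-z_1^\top t-|t|^2/2\big)\,f_2(x_2+\Pi_{W_2}t,M).$$
Define $\mu^*$ in the same way. The factor $f_2$ is the same in both densities. Hence, with $v=z_1-z_1^*$,
$$\mu^*(dt)\propto e^{v^\top t}\mu(dt).\tag{B.7}$$

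This relation is closed under convergence of $(v,\mu,\mu^*)$. Indeed, it is equivalent to
$$\int g\,d\mu^*\int g'e^{v^\top t}\,d\mu=\int g'\,d\mu^*\int g\,e^{v^\top t}\,d\mu$$
for all continuous compactly supported $g,g'$, and each integral is continuous in $(v,\mu,\mu^*)$.

The tuple $(z_1,z_1^*,e_1,e_1^*,\pi,\pi^*)$ is tight. In any subsequential limit, (B.7) holds almost surely, and Lemma B.3 gives
$$\mu=\mathcal N(-e_1,\bar G_1),\qquad \mu^*=\mathcal N(-e_1^*,\bar G_1).$$
Tilting $\mu$ by $e^{v^\top t}$ shifts its mean by $\bar G_1v$. Therefore $e_1-e_1^*=\bar G_1(z_1-z_1^*)$ in the limit.

It follows that $\zeta_1-\zeta_1^*\to0$ in probability. By the fourth-moment bound, the convergence also holds in $L^2$.

Given $\mathcal F_2$, the vector $e_2$ has mean zero and is independent of $\zeta_1^*$. Together with (B.2), this gives
$$\mathbb E[\zeta_1\zeta_2^\top]=\mathbb E[\zeta_1e_2^\top]=\mathbb E[(\zeta_1-\zeta_1^*)e_2^\top]\longrightarrow0 .\qquad∎$$

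### B-6 Conclusion

By (B.2) and Lemma B.4, the limiting covariance of $(\nu,\zeta_1,\zeta_2)$ satisfies Lemma B.1. Hence
$$\sum_i\phi_i(K,\bar G_i)\le\mathbb E|\nu^0|_\Theta^2 .$$
For $\eta\le1$, (B.6) confines the $\bar G_i$ to a compact set of positive definite operators. Take a limit point as $\eta\to0$. Lower semicontinuity of $\phi_i$ and continuity of $r$ prove the theorem. ∎

## Appendix C. Proofs for §IV-C and §IV-D

At a joint timestep $h$, we have $W_h\subseteq W_{i,h+1}$. This has two consequences for any $0\prec G_{i,\cdot}\preceq I$. First,
$$U_{i,h}=V_{i,h}\oplus(W_{i,h+1}\ominus W_h),\qquad r(D_{i,h}[U_{i,h}])=r(G_{i,h}).\tag{C.1}$$
Second, if $h<H$, the next constraint in (IV.3) holds automatically:
$$D_{i,h+1}\preceq I-\Pi_{W_{i,h+1}}\preceq I-\Pi_{W_h}\preceq D_{i,h}.\tag{C.2}$$

### C-1 Proof of Proposition IV.4(a)

By Lemma IV.1 and its proof, each $(m_{1:h},u_h)$ is a configuration. Take its gain $K_h$ and error covariances $G_{i,h}$. Then
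$$D_{i,h}=\mathbb E\operatorname{Cov}(\omega\mid x_{i,h},m_{1:h}),$$
which decreases with $h$. So (IV.3) holds. By orthogonality,
$$\mathbb E|u_h-L_h\omega|_{\Theta_h}^2=\|K_h-L_h\|_{\Theta_h}^2+\mathbb E|u_h-K_h\omega|_{\Theta_h}^2 .$$

At a timestep that is not joint, at most one $\phi_{i,h}$ is nonzero. Then (B.3) and (B.1) bound the $h$-th terms of $\widehat J$ and $\widehat R_i$ by those in (IV.1).

At a joint timestep, the $h$-th term of $R_i$ in (IV.1) is the information $\iota_i$ of the configuration. Replace $G_{i,h}$ by the operator $G_i^\star$ from Theorem IV.3. By (C.1), this gives the required bounds on the control term and the weighted information term.

The replacements preserve feasibility. They only decrease the left side of a constraint $D_{i,h}\preceq D_{i,h-1}$. Any constraint whose right side changes holds by (C.2). ∎

### C-2 Proof of Proposition IV.4(b)

**Messages.** Fix the receiver $i$. Let $\Lambda_h=G_{i,h}^{-1}-I$ on $V_{i,h}$, let $\Lambda_0=0$, and write $\Pi_h^\perp=I-\Pi_{W_{i,h}}$. For $v\in W_{i,h}^\perp$,
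$$|v|^2+v^\top\Lambda_hv=\sup_y\big(2y^\top v-y^\top D_{i,h}y\big).$$
Since $D_{i,h}\preceq D_{i,h-1}$, it follows that
$$\Delta_h:=\Lambda_h-\Pi_h^\perp\Lambda_{h-1}\Pi_h^\perp\succeq0 .$$
Its range lies in $V_{i,h}$.

Factor $\Delta_h=Y_h^\top Y_h$, where $Y_h$ has $\operatorname{rank}\Delta_h$ rows. These rows lie in $W_{j,h}+W_{i,h}$. Write $Y_h=\Gamma_h+\Gamma_h'$, with the rows of $\Gamma_h$ in $W_{j,h}$ and those of $\Gamma_h'$ in $W_{i,h}$. Agent $j$ sends
$$m_{j,h}=\Gamma_h\omega+\xi_{j,h},\qquad \xi_{j,h}\sim\mathcal N(0,I).$$

For agent $i$, this is equivalent to observing $Y_h\omega+\xi_{j,h}$. Her own messages tell her nothing further about $\omega$. Her posterior precision on $W_{i,h}^\perp$ is therefore
$$I+\sum_{t\le h}\Pi_h^\perp\Delta_t\Pi_h^\perp=I+\Lambda_h .$$
Thus her posterior covariance is $D_{i,h}$. Equality in (B.1), together with (IV.1), gives $R_i=\widehat R_i$.

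**Controls.** Fix $h$ and drop it from the notation. The estimate $\hat z_i=\mathbb E[z_i\mid\mathcal F_i]$ is linear in $\omega$ and $\xi_{j,1:h}$. Its covariance and its cross-covariance with $\omega$ both equal the operator $I-G_i$ on $V_i$. Hence
$$\hat z_i=(I-G_i)z_i+\chi_i,\qquad \operatorname{Cov}(\chi_i)=G_i-G_i^2,$$
where $\chi_i$ is linear in $\xi_{j,1:h}$. The sender $j$ knows $\chi_i$, since she can recover her own noises.

Let $n_i=C_iK(I-G_i)^\dagger\chi_i$, with the pseudo-inverse taken on $V_i$. Because $\phi_i$ is finite, agent $i$ can compute
$$C_iKx_i+C_iK(I-G_i)^\dagger\hat z_i=C_iK\omega+n_i .$$
She also knows $n_j$. She plays
$$u_i=(C_iK\omega+n_i)-\Theta_{ii}^{-1}\Theta_{ij}n_j,$$
omitting the last term if $j$ is not active. This term compensates for the noise that her own messages put into her partner's action.

The noise $n_i$ enters the joint action as $(n_i,-\Theta_{jj}^{-1}\Theta_{ji}n_i)$. The expected squared $\Theta$-norm of this vector is $\mathbb E|n_i|_{S_i}^2=\phi_i(K,G_i)$. Since $\omega,n_1,n_2$ are independent and centered, $J=\widehat J$. ∎

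### C-3 Proof of Proposition IV.5

**Attainment.** The point $K_h=0$, $G_{i,h}=I$ is feasible with finite objective. For any feasible point with finite objective, the realization above and Lemma IV.1 give
$$r(G_{i,h})=I(\omega;m_{1:h}\mid x_{i,h})\le\widehat R_i .$$
On a sublevel set, the $G_{i,h}$ are therefore bounded away from singularity, and the $K_h$ are bounded. Lower semicontinuity gives a minimizer.

**Convexity.** By (IV.2), the quadratic form
$$\|K\|^2_\Theta-\|\widetilde K_i\|_F^2\tag{C.3}$$
is positive semidefinite for each $i$. Also, $\operatorname{tr}(XZ^\dagger X^\top)$, with the same range convention as $\phi_i$, is jointly convex in $X$ and $Z\succeq0$.

If only agent $i$ is active, the control term is
$$\big(\|K-L\|_\Theta^2-\|\widetilde K_i\|_F^2\big)+\operatorname{tr}\big(\widetilde K_i(I-G_i)^\dagger\widetilde K_i^\top\big),$$
which is convex. At every timestep that is not joint, the information terms are convex because $r$ is convex.

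At a joint timestep, $0\preceq Z_i\prec I$ and $G_i=2(I+Z_i)^{-1}-I$. The control term becomes
$$\Big(\|K-L\|_\Theta^2-\frac12\sum_i\|\widetilde K_i\|_F^2\Big)+\frac12\sum_i\operatorname{tr}\big(\widetilde K_iZ_i^\dagger\widetilde K_i^\top\big).\tag{C.4}$$
The quadratic part of the bracket is the average of the two forms (C.3), so (C.4) is convex. By (C.1), the information term is $r(G_i)=\operatorname{tr}\operatorname{artanh}(Z_i)$. It is convex because $\operatorname{artanh}$ is convex on $[0,1)$.

Finally, delete the constraints that hold automatically by (C.2). In each remaining constraint $D_{i,h}\preceq D_{i,h-1}$, the right side is affine. The left side is affine, or is operator convex in $Z_{i,h}$ because matrix inversion is. The feasible set is therefore convex. ∎

### C-4 Proof of Corollary IV.6

By (C.1) and (C.2), the timesteps separate. Fix $K$, and work in a basis of $V_i$ consisting of right singular vectors of $\widetilde K_i$. The function $\phi_i(K,G)+\lambda_ir(G)$ is convex in $G$ and invariant under sign changes of the basis vectors. Averaging over these changes shows that $G$ may be taken diagonal.

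Write a diagonal entry as $t/(1+t)$, so that the signal-to-noise ratio is $1/t$. For a singular value $\sigma>0$, we minimize
$$\sigma^2t+\frac{\lambda_i}2\log(1+1/t).$$
The minimizer is $t=(\sqrt{1+2\lambda_i/\sigma^2}-1)/2$. The derivative of the minimum in $\sigma$ is $2\sigma t=\sqrt{\sigma^2+2\lambda_i}-\sigma$, and the minimum tends to zero as $\sigma\to0$. For $\sigma=0$, the optimal entry is $1$. This proves (IV.4). Since $\Delta_h=\Lambda_h$ here, it also proves (a).

The function (IV.4) is convex, being a partial minimum of a convex function. Silence is optimal exactly when $K^0$ minimizes it. By the optimality of $K^0$ under its constraints, the directional derivative at $K^0$ in a direction $X$ is
$$\sum_i\Big(2\big\langle S_i^{-1/2}C_i\Theta(K^0-L)\Pi_{V_i},\widetilde X_i\big\rangle+\sqrt{2\lambda_i}\,\|\widetilde X_i\|_*\Big).$$
The blocks $\widetilde X_1,\widetilde X_2$ vary independently. Duality of the nuclear and operator norms gives (b). ∎

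## Appendix D. Proof of Theorem III.2

**Lower bound.** Apply the chain rule to a binary protocol, one bit at a time. Shared randomness and agent $i$'s own bits contribute nothing to $R_i$. Each round contributes at most $\log2$ times the probability that $j$ speaks in it. Hence $R_i\le b_i\log2$.

The $N$-copy system satisfies Assumption II.3, and all its data have the form $I_N\otimes(\cdot)$. Its convex program is invariant under signed permutations of the copies. Averaging a minimizer over this group, in the variables of Proposition IV.5, gives a minimizer of the form $I_N\otimes(\cdot)$. The value of the program is thus $N\,\mathrm{OPT}(\lambda)$. Theorem III.1 gives the lower bound.

**Achievability.** We use the Poisson matching lemma of Li and Anantharam [25]. For a fixed $\sigma$-finite reference measure, it provides shared randomness and a rule that assigns to each probability density $P$ a sample $X_P\sim P$, such that
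$$\mathbb P(X_Q\ne X_P\mid X_P)\le P(X_P)/Q(X_P).$$
The following binning argument is theirs.

Run an optimal linear strategy on each copy, and fix $\epsilon>0$. Consider the block of $N$ messages to agent $i$ at timestep $h$, and let $\alpha$ be the $h$-th term of $R_i$ for one copy. Let $q$ be the density of the block given the sender's data. Let $p$ be its density given the receiver's data and the messages she received earlier.

Attach a uniform label from a set of size $\mathsf L=2^{\lceil N(\alpha+\epsilon)/\log2\rceil}$. Using fresh shared randomness, the sender samples a block and a label from the product of $q$ and the uniform law. She transmits only the label $\ell$. The receiver samples from the product of $p$ and the point mass at $\ell$.

The sender's blocks have exactly the law prescribed by the linear strategy. Consider a receiver who uses the true earlier blocks. Applying the lemma for each label and summing, her error probability is at most
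$$\mathbb E\min\{1,\ q/(\mathsf Lp)\},$$
with $q,p$ evaluated at the sender's block. The variable $\log(q/p)$ is a sum of $N$ independent, identically distributed, integrable terms of mean $\alpha$. The bound therefore tends to zero. A union bound over the first erroneous block shows that, with probability tending to one, all $2H$ blocks are decoded correctly.

Each agent computes her linear decision $u_{i,h}$ from the blocks she sent and decoded. She then projects it, in each copy, onto a ball of radius $\varrho$. Lemma IV.1 applies to this strategy whether or not errors occur. By Cauchy–Schwarz, for fixed $\varrho$, the error event contributes $o(1)$ to the cost per copy in (IV.1). Off this event, the decisions are the projected linear ones. Their cost tends to that of the linear strategy as $\varrho\to\infty$, by dominated convergence.

The number of bits per copy sent to agent $i$, multiplied by $\log2$, is at most $R_i+H\epsilon+o(1)$. Let $N\to\infty$, then $\varrho\to\infty$ and $\epsilon\to0$. ∎

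## Appendix E. Proof of Theorem V.1

The reductions of information and control cost in §A apply unchanged. Earlier transcripts depend only on data that are now common. The $h$-th term of $R^j$ is therefore
$$\iota^j=I(\omega;m_{1:h}\mid\Pi_{W_{-j}}\omega),\qquad W_{-j}=\sum_{k\ne j}W_{k,h}.$$
Fix $h$. Define $\phi^j$ as in §IV-B, using the subspace $V^j=W_h\ominus W_{-j}$ and the subvector $u_{-j}$. Let $K$ be the gain, and put $c=\mathbb E|u-K\omega|_\Theta^2$.

**Lower bound.** For each pair $j\ne k$, apply Theorem IV.3 to the subspaces $W_{-j},W_{-k}$ and the subvectors $u_{-j},u_{-k}$. The product form holds: assign agent $j$'s factors to the second party and all other factors to the first. We obtain operators $G^{j,k}$ on $V^j$ and $G^{k,j}$ on $V^k$ with
$$\phi^j(K,G^{j,k})+\phi^k(K,G^{k,j})\le c,$$
$$\lambda_jr(G^{j,k})+\lambda_kr(G^{k,j})\le\lambda_j\iota^j+\lambda_k\iota^k .$$
Let $G^j$ be the average of $G^{j,k}$ over $k\ne j$. Summing over pairs and using convexity gives
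$$\frac2n\sum_j\phi^j(K,G^j)\le c,\qquad \sum_j\lambda_jr(G^j)\le\sum_j\lambda_j\iota^j .$$

Thus every strategy with $J\le\bar J$ has weighted information at least the value of
$$\min\sum_{h,j}\lambda_jr(G_h^j)\quad\text{s.t.}\quad J_c+\sum_h\Big(\|K_h-L_h\|_{\Theta_h}^2+\frac2n\sum_j\phi_h^j(K_h,G_h^j)\Big)\le\bar J,\tag{E.1}$$
over $0\prec G_h^j\preceq I$. As in §C-3, the minimum is attained, and the substitution $Z=(I-G)(I+G)^{-1}$ makes the program convex. The quadratic part is now the average of $n$ forms (C.3).

**Realization.** Take a minimizer of (E.1), and fix $h$. Let $X_j=W_{j,h}\ominus W_{h-1}$, with $W_0=\{0\}$. Because the observation noises are independent and nonsingular, $W_h\ominus W_{h-1}$ is the direct sum of the $X_j$.

We have $\dim V^j=\dim X_j$ and $V^k\perp X_j$ for $k\ne j$. Also, $\Pi_{X_j}$ is injective on $V^j$. Hence there is a unique decomposition
$$\Pi_{W_h\ominus W_{h-1}}\omega=\sum_jy_j,\qquad y_j\in V^j,$$
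and $y_j$ is linearly equivalent to $\Pi_{X_j}\omega$. So agent $j$ knows $y_j$. Given the others' data, $y_j$ is a translate of $\Pi_{V^j}\omega$ and has identity covariance.

Put $\Lambda_j=\frac n2\big((G^j)^{-1}-I\big)$ on $V^j$. Agent $j$ broadcasts $m_j=\Lambda_j^{1/2}y_j+\xi_j$. She reveals
$$\tfrac12\log\det(I+\Lambda_j)\le\tfrac n2\,r(G^j),$$
since $\log(1+at)\le a\log(1+t)$ for $a\ge1$ and $t\ge0$.

Let $K_j$ and $K_{-j}$ be the rows of $K$ belonging to agent $j$ and to the others. Define a vector $v^j$ by
$$v^j_{-j}=K_{-j}(\Lambda_j^{1/2})^\dagger m_j=K_{-j}y_j+n^j,\qquad v_j^j=K_jy_j-\Theta_{jj}^{-1}\Theta_{j,-j}n^j .$$
Here $n^j=K_{-j}(\Lambda_j^{1/2})^\dagger\xi_j$, and the second equality uses $\phi^j<\infty$. Every agent can compute her own block of every $v^j$.

The team plays $u=K\Pi_{W_{h-1}}\omega+\sum_jv^j$. As in §C-2, the stage cost is
$$\|K-L\|_\Theta^2+\frac2n\sum_j\phi^j(K,G^j).$$
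This linear strategy meets the budget $\bar J$, and its weighted information is at most $n/2$ times the value of (E.1). ∎
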